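# Bayesian Networks for Full Conditional Probabilities: When Independence Implies Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extended Bayesian network has tables that depend on an infinitesimal. Its limit is a full conditional probability in which every d-separation is an independence in the sense of Kohlberg and Reny (kr-independence). This paper determines when the converse holds, for logically independent variables with arbitrary finite sets of values. The kr-independences of a graph force factorization exactly when the graph is complete or expresses a single unconditional independence. Some sound concept of independence forces factorization exactly when the graph is complete or expresses a single, possibly conditional, independence. Thus no sound concept works for three isolated nodes or for a chain of four nodes. Both results follow from a structure theorem: for mutually h-independent variables, the families of graphs that specify one full conditional probability are exactly the nonempty families that are closed upward in the order of characteristic imsets. The theorem also yields complete axioms for unconditional and for saturated kr-independence.

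*Keywords:* Full conditional probabilities, Bayesian networks, Infinitesimals, Graphoid properties, Characteristic imsets

## 1. Introduction

A standard Bayesian network can be read in two ways. It is a recipe that multiplies local tables into a joint distribution, and it is a list of independence statements given by d-separation. The two readings select the same distributions, even when some probabilities are zero [13]. For this reason one can draw the graph from judgments of independence and fill in the tables afterwards.

A full conditional probability also assigns probabilities given events of probability zero, and ordinary local tables do not determine it. Cozman [2] proposed *extended Bayesian networks*, whose entries are positive ratios of polynomials in $\epsilon$, and whose meaning is the full conditional probability obtained as $\epsilon\to0$. He observed that each d-separation becomes a kr-independence in the limit.

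We ask whether the second reading survives. If a full conditional probability has all the independences of a graph, must some extended network on that graph specify it? If kr-independence is too weak for this purpose, would another concept do?

We answer both questions for every directed acyclic graph, with no bound on the finite numbers of values (Theorem 2). Apart from complete graphs, kr-independence suffices only for graphs that express one unconditional statement. Other concepts, provided they are sound for d-separation, can add only the graphs that express one conditional statement. The negative part does not assume any graphoid property, and it allows the concept to inspect the whole full conditional probability, layer numbers included.

Section 2 collects definitions and earlier results. Section 3 characterizes the families of graphs that can specify a single full conditional probability with mutually h-independent variables. Section 4 uses this characterization to answer the two questions. Section 5 derives completeness results for kr-independence, and Section 6 considers the removal of edges from a network.

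## 2. Background

Let $V=\{1,\dots,n\}$. Variable $X_i$ has a finite set of values $\Omega_i$, and the possibility space is $\Omega=\prod_i\Omega_i$. Its elements are *configurations*. For $S\subseteq V$, the symbols $X_S$ and $\omega_S$ denote subvectors. A *graph* is a directed acyclic graph on $V$, and $\mathrm{pa}(i)$ is the set of parents of $i$.

### 2.1. Full conditional probabilities

A full conditional probability $\mathbb P$ gives, for each nonempty event $E$, a probability measure $\mathbb P(\cdot|E)$ concentrated on $E$, subject to the product rule. Equivalently, it is an ordered partition of $\Omega$ into *layers* $L_0,\dots,L_K$, with a positive distribution on each layer. One conditions on $E$ inside the first layer that meets $E$ (see [2, Section 2]). The *relative probabilities*

$$\rho(\omega;\omega')=\frac{\mathbb P(\omega|\{\omega,\omega'\})}{\mathbb P(\omega'|\{\omega,\omega'\})}\in[0,\infty]$$

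determine $\mathbb P$.

A sequence of positive functions $w_k$ on $\Omega$ *approximates* $\mathbb P$ if $w_k(\omega)/w_k(\omega')\to\rho(\omega;\omega')$ for all $\omega,\omega'$. The conditional probabilities computed from $w_k$ then converge to those of $\mathbb P$. A sequence whose ratios all converge in $[0,\infty]$ approximates exactly one full conditional probability. Every $\mathbb P$ is approximated by $\sum_jk^{-j}\mathbb P(\cdot|L_j)$.

### 2.2. Concepts of independence

A *statement* is a triple $(A,B|C)$ of disjoint subsets of $V$, with $A$ and $B$ nonempty. It is *unconditional* if $C=\emptyset$, and *saturated* if $A\cup B\cup C=V$.

The statement is a *kr-independence* of $\mathbb P$ if, for every value of $X_C$, the full distribution of $(X_A,X_B)$ given that value is approximated by positive distributions under which $X_A$ and $X_B$ are independent [2, 10]. This concept satisfies Symmetry, Decomposition and Weak Union, and fails Contraction [2, Section 2.8].

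The variables are *mutually h-independent* if, for every $A\subseteq V$, the full distribution of $X_A$ given $\omega_{V\setminus A}$ does not depend on $\omega_{V\setminus A}$. By total probability, $X_A$ then has this same full distribution given any nonempty event about the other variables. This is Hammond's condition [7], studied in [2, 3], imposed on every bipartition of $V$.

### 2.3. Extended Bayesian networks

An extended Bayesian network on $G$ has table entries that are ratios of polynomials in $\epsilon$, positive for small $\epsilon>0$ [2, Section 5.2]. Say that $G$ *specifies* $\mathbb P$ if the joint distribution of some such network approximates $\mathbb P$ as $\epsilon\to0$. Write $\mathcal G(\mathbb P)$ for the family of graphs that specify $\mathbb P$.

Nothing is lost by using ratios of polynomials instead of arbitrary sequences. The corresponding fact for games goes back to Kreps and Wilson [12]; see Streufert [16]. We include the short argument.

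**Lemma 1** *$G$ specifies $\mathbb P$ if and only if $\mathbb P$ is approximated by positive distributions $P_k$ that factorize according to $G$.*

*Proof.* For "only if", let $\epsilon$ tend to zero along a sequence.

For "if", let $t_k$ be the vector of logarithms of the table entries of $P_k$. Consider the following integer linear forms in $t_k$: the coordinates, and the forms that give $\log(P_k(\omega)/P_k(\omega'))$. Pass to a subsequence along which each form converges in $[-\infty,\infty]$. Let $T$ be the linear map that lists the forms with finite limits, and let $T'$ be a linear right inverse of $T$ on its range.

Then $T'Tt_k$ converges to some $\gamma$. For large $k$, the vector $t_k-T'Tt_k\in\ker T$ gives each remaining form the sign of its infinite limit. As $\ker T$ is a rational subspace, some integer vector $s\in\ker T$ does the same.

Replace the $j$th table entry by $\exp(\gamma_j)\,\epsilon^{-s_j}$. As $\epsilon\to0$, every form has the same limit as before. In particular each row sum tends to one, so normalizing the rows does not change the limiting ratios. □

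Hence complete graphs specify every $\mathbb P$, and Markov equivalent graphs specify the same full conditional probabilities.

**Example 1.** Take three binary variables. The table gives the odds of the value 1 in two extended networks.

| Graph | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| $1\to2$, with 3 isolated | $\epsilon$ | $2^{x_1}\epsilon$ | $\epsilon$ |
| $1\to3\leftarrow2$ | $\epsilon$ | $\epsilon$ | $2^{-x_1-x_2}\epsilon$ |

In both limits, $L_j$ consists of the configurations with $j$ ones. The distribution on $L_1$ is uniform, and $110,101,011$ have probabilities $1/2,1/4,1/4$ on $L_2$. So two graphs with no common edge specify the same $\mathbb P$. The empty graph does not specify it, because $\rho(110;101)=2$ while $\rho(010;001)=1$. □

### 2.4. Characteristic imsets

Node $i\in S$ is a *sink* of $S$ if $S\setminus\{i\}\subseteq\mathrm{pa}(i)$. By acyclicity, a set has at most one sink. Define

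$$\mathcal C(G)=\{S\subseteq V: S\text{ has a sink in }G\}.$$

This collection contains all singletons, and its two-element sets are the adjacent pairs. Its indicator function on sets of size at least two is the *characteristic imset* of Hemmecke, Lindner and Studený. Two graphs are Markov equivalent if and only if they have the same characteristic imset [8, Section 3].

A family $\mathcal F$ of graphs is *imset-closed* if $G\in\mathcal F$ and $\mathcal C(G)\subseteq\mathcal C(H)$ imply $H\in\mathcal F$.

**Example 2.** Given a statement $(A,B|C)$, list first the nodes of $C$, then those of $A$, then those of $B$, and then the rest. Draw every forward edge except those from $A$ to $B$. Call the result $G_{A,B|C}$, or $G_{A,B}$ if $C=\emptyset$. A positive distribution factorizes according to this graph exactly when $X_A$ and $X_B$ are independent given $X_C$. The nonempty sets missing from $\mathcal C(G_{A,B|C})$ are the subsets of $A\cup B\cup C$ that meet both $A$ and $B$. □

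A graph *expresses the single statement* $(A,B|C)$ if it is Markov equivalent to $G_{A,B|C}$.

### 2.5. Related results

It is known that h-independence is weaker than kr-independence [10, 17]. Gaps of this kind come from cancellation conditions, as in comparative probability and finite additive measurement [11, 15]; identity (2) below is such a condition. Our counterexamples must do more than violate a cancellation condition for one graph. They must also admit exact representations on many other prescribed graphs.

For undirected graphs that are not chordal, Geiger, Meek and Sturmfels [4] show that the Markov property does not characterize the ordinary limits of positive factorizing distributions. Ordinary limits cause no such trouble for directed graphs [13]. The failures found here are thus due to conditioning on null events, and they occur already for the empty graph.

Interaction structures that are compatible with ordinal data have also been studied. Kaznatcheev, Cohen and Jeavons [9] find a unique minimal graph, NP-hard to compute, for quadratic functions of binary variables when only comparisons of neighboring points are kept. Gilbert et al. [6] consider partial lists of comparisons, for which simplest models need not be unique and sparsest models are NP-hard to find.

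## 3. The structure of the family of specifying graphs

The main tool of this paper is the following characterization.

**Theorem 1** *For a family $\mathcal F$ of graphs on $V$, the following are equivalent:*

- *$\mathcal F=\mathcal G(\mathbb P)$ for some finite sets of values and some $\mathbb P$ under which the variables are mutually h-independent;*
- *$\mathcal F$ is nonempty and imset-closed.*

Necessity follows from a normal form for extended networks. Sufficiency needs a construction, which occupies Sections 3.2 and 3.3.

### 3.1. A normal form

Suppose the variables are mutually h-independent. In each $\Omega_i$ choose a value, denoted by 0, such that $p_i=\mathbb P(X_i=0)>0$. An *interaction* on a nonempty set $S$ is a positive function of $\omega_S$ that equals one whenever some coordinate of $\omega_S$ is 0. The next proof uses the expansion familiar from the Hammersley–Clifford theorem [1].

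**Lemma 2** *If the variables are mutually h-independent, then $G$ specifies $\mathbb P$ if and only if $\mathbb P$ is approximated by functions*

$$w_k(\omega)=\prod_{S\in\mathcal C(G)}\phi_{S,k}(\omega_S),\tag{1}$$

*where each $\phi_{S,k}$ is an interaction on $S$.*

*Proof.* Suppose $G$ specifies $\mathbb P$, and take $P_k$ as in Lemma 1. Define

$$f_{i,k}(\omega)=\frac{P_k(\omega_i|\omega_{\mathrm{pa}(i)})}{P_k(X_i=0|\omega_{\mathrm{pa}(i)})}.$$

The denominator tends to $p_i$ for every $\omega$, so $\prod_if_{i,k}$ approximates $\mathbb P$. Let $\omega^T$ be $\omega$ with the coordinates outside $T$ set to 0. Möbius inversion gives

$$f_{i,k}(\omega)=\prod_{S\subseteq\{i\}\cup\mathrm{pa}(i)}\ \prod_{T\subseteq S}f_{i,k}(\omega^T)^{(-1)^{|S\setminus T|}}.$$

If $i\notin S$, the inner product is one, because $f_{i,k}=1$ when the $i$th coordinate is 0. If $i\in S$, then $S$ has sink $i$. The inner product is then an interaction on $S$, as its factors cancel in pairs when a coordinate in $S$ is 0. This proves (1).

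Conversely, assume (1). Let $\psi_{i,k}(\omega_i|\omega_{\mathrm{pa}(i)})$ be the product of the $\phi_{S,k}$ over the sets $S$ with sink $i$. Then

$$\psi_{i,k}(\omega_i|\omega_{\mathrm{pa}(i)})=\frac{w_k(\omega^{\{i\}\cup\mathrm{pa}(i)})}{w_k(\omega^{\mathrm{pa}(i)})}\longrightarrow\frac{\mathbb P(X_i=\omega_i)}{p_i},$$

where the limit follows from mutual h-independence. Every row sum of $\psi_{i,k}$ therefore tends to $1/p_i$. Normalizing the rows produces a positive Bayesian network $P_k$ on $G$ such that $P_k(\omega)/w_k(\omega)\to\prod_ip_i$ for every $\omega$. So $P_k$ approximates $\mathbb P$, and Lemma 1 applies. □

### 3.2. Tests

The leading coefficients of a network are visible in the limit only through ratios within a layer. We will arrange the layers so that these ratios show that one of several interactions is present, without showing which.

A *test* consists of a set $U\subseteq V$, two distinct nodes $a,b\in U$, and a nonempty collection $\mathcal S$ of subsets of $U$, each of size at least two. From a test we build *blocks*. Each block has a *scope* and, within it, a set of *active* nodes. Put $M=\sum_{S\in\mathcal S}2^{|S|}$, an even number that is at least four. There are two kinds of blocks:

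- one *probe* for each $S\in\mathcal S$, with scope $S$, all of whose nodes are active;
- *relays* $R_t$ and $R'_t$ for $t\in\mathbb Z/M\mathbb Z$, each with scope $U$ and active nodes $a,b$.

Each block gives two new values, labeled even and odd, to each of its active variables. It gives one new value to every other variable in its scope. Different blocks share no values.

A *corner* of a block is a configuration that takes values of that block throughout its scope, and is 0 elsewhere. A corner is even or odd according to its number of odd values.

Now join the blocks by directed *links*:

$$R_t\to R_{t+1},\qquad R'_t\to R'_{t+1},\qquad R_t\to R'_t\qquad\text{for all }t;$$

$$R'_t\to R_{t+1}\quad\text{for odd }t;\qquad\qquad R'_t\to\text{a probe}\to R_{t+1}\quad\text{for even }t.$$

The probe of $S$ is used for $2^{|S|-1}$ of the even indices. Every link meets a relay, and we have:

- **(R1)** Two relays are joined by at most one link.
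- **(R2)** If at most two relays are deleted, the other relays remain connected by the links among them, ignoring directions.
- **(R3)** A relay has at most one link with a probe, and no two relays that have such a link are joined to each other.

For (R2), note that the relays form two cycles joined by the rungs $R_t\to R'_t$. After the deletion, either one cycle is intact and all other relays are attached to it, or there are two paths joined by a rung. For (R3), the relays concerned are the $R'_t$ with $t$ even and the $R_t$ with $t$ odd.

Each block has as many outgoing links as even corners, and as many incoming links as odd corners. Match them in any way. Each link $\ell$ then joins an even corner $\ell^+$ to an odd corner $\ell^-$ of another block, and each corner $c$ lies on exactly one link $\ell(c)$.

For any configuration $\omega$, let $e(\omega)$ be the 0–1 vector that records which new values of the test occur in $\omega$. Put

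$$d_\ell=e(\ell^+)-e(\ell^-).$$

Every block has at least two active nodes, so each new value occurs in equally many even and odd corners. Thus $\sum_\ell d_\ell=0$.

**Lemma 3** *(i) If $\sum_\ell\lambda_\ell d_\ell=0$, then all $\lambda_\ell$ are equal.*

*(ii) If $e(\omega)-e(\omega')$ is a nonzero vector in the span of the $d_\ell$, then $\{e(\omega),e(\omega')\}=\{e(\ell^+),e(\ell^-)\}$ for some link $\ell$.*

*Proof.* Let $v=\sum_\ell\lambda_\ell d_\ell$. The part of $v$ indexed by the values of a block $\beta$ is

$$v_\beta=\sum_{c}\pm\lambda_{\ell(c)}\,e(c),$$

where $c$ ranges over the corners of $\beta$ and the sign is positive for even corners. For a relay, write the four coefficients as $\lambda_{00},\lambda_{01},\lambda_{10},\lambda_{11}$, according to the parities at $a$ and $b$. The coordinates of $v_\beta$ at the active values are

$$\lambda_{00}-\lambda_{01},\qquad\lambda_{11}-\lambda_{10},\qquad\lambda_{00}-\lambda_{10},\qquad\lambda_{11}-\lambda_{01}.$$

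So $v_\beta=0$ exactly when the four coefficients are equal. Call such a relay *quiet*. Part (i) follows because the relays are connected and every link meets a relay.

If all but at most two relays are quiet, then by (R2) all links that meet a quiet relay have the same coefficient. Subtracting it from every $\lambda_\ell$ does not change $v$. In that situation we may therefore assume:

$$\lambda_\ell=0\text{ for every link that meets a quiet relay.}\tag{$*$}$$

Now let $v=e(\omega)-e(\omega')\neq0$. For a block $\beta$, put $\sigma_\beta=\sum_c\pm\lambda_{\ell(c)}$. Then $\sum_\beta\sigma_\beta=0$. For every node $i$ in the scope of $\beta$, summing $v_\beta$ over the values of $X_i$ gives

$$\sigma_\beta=\mathbf 1[\omega_i\text{ belongs to }\beta]-\mathbf 1[\omega'_i\text{ belongs to }\beta].$$

**Case 1:** $\sigma_R=0$ for every relay $R$. If $R$ is not quiet, then $\omega$ and $\omega'$ take different values of $R$ at $a$ or at $b$. Thus at most two relays are not quiet, and we assume $(*)$. Some relay $R$ is not quiet, since otherwise $v=0$.

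As $\sigma_R=0$, at least two links of $R$ have nonzero coefficients. By $(*)$, (R1) and (R3), one of them joins $R$ to a probe, and the other joins $R$ to a second relay that is not quiet. The same reasoning gives that second relay a link with a probe. This contradicts (R3), so Case 1 cannot occur.

**Case 2:** $\sigma_R\ne0$ for some relay $R$. Interchanging $\omega$ and $\omega'$ if necessary, take $\sigma_R=1$. Then $\omega$ takes values of $R$ throughout $U$, so $e(\omega)=e(c)$ for a corner $c$ of $R$. Also, $\omega'$ takes no value of $R$. Every other $\sigma_\beta$ is $0$ or $-1$, and exactly one is $-1$. Hence $e(\omega')=e(c')$ for a corner $c'$ of that block $\beta$.

All relays other than $R$ and possibly $\beta$ are quiet, and we assume $(*)$. The equality $v_R=e(c)$ forces the three links of $R$ other than $\ell(c)$ to have equal coefficients. At least two links of $R$ meet quiet relays, by (R1) and (R3), so that common coefficient is zero. The link $\ell(c)$ thus contributes $e(c)-e(\bar c)$ to $v$, where $\bar c$ is its other corner.

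If $\beta$ is a probe, no other link contributes, and so $\bar c=c'$. If $\beta$ is a relay, the same reasoning applies to it, and only $\ell(c)$ and $\ell(c')$ contribute. Were these links distinct, we would have

$$e(c)-e(c')=e(c)-e(\bar c)+e(\bar c')-e(c'),$$

where $\bar c'$ is the other corner of $\ell(c')$. Then $\bar c=\bar c'$ would lie on two links, which is impossible. So $c$ and $c'$ are the corners of one link. □

### 3.3. From tests to a full conditional probability

**Proposition 1** *Given finitely many tests $(U_\tau,a_\tau,b_\tau,\mathcal S_\tau)$, there is a full conditional probability $\mathbb P$ with mutually h-independent variables such that, for every graph $G$:*

*(a) if $\mathcal C(G)$ meets every $\mathcal S_\tau$, then $G$ specifies $\mathbb P$;*

*(b) if, for some $\tau$, $\mathcal C(G)$ is disjoint from $\mathcal S_\tau$ and contains no $T$ with $\{a_\tau,b_\tau\}\subseteq T\subseteq U_\tau$, then $G$ does not specify $\mathbb P$.*

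*Proof.* Build the blocks of all tests with disjoint new values. Let $\Omega_i$ consist of 0, the new values given to $X_i$, and one spare value that only keeps $X_i$ from being constant. From now on $e(\omega)$ records all nonzero values in $\omega$, and $e_\tau(\omega)$ is the part that belongs to test $\tau$. Let $D$ be the span of the vectors $d_\ell$ of all tests. It is the direct sum of the spans for the separate tests.

*Exponents.* Give each value of a block the reciprocal of the size of its scope, and give each spare value the number 1. Every corner then has total one, so this positive vector lies in $D^\perp$. The positive vectors thus form a nonempty open subset of the rational space $D^\perp$. Avoiding finitely many hyperplanes of that space and clearing denominators, we obtain a positive integer vector $\kappa$ such that

$$\langle\kappa,e(\omega)-e(\omega')\rangle=0\iff e(\omega)-e(\omega')\in D.$$

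*Coefficients.* For each test choose any $S_\tau\in\mathcal S_\tau$, and an even corner $c_\tau$ of its probe. Let $m_\tau$ be the number of links of the test. By Lemma 3(i), there is a rational vector $u_\tau$ such that, for every link $\ell$ of the test,

$$\langle u_\tau,d_\ell\rangle=1-m_\tau\mathbf 1[\ell=\ell(c_\tau)],$$

because the right-hand sides sum to zero. Define

$$f_\tau(\omega)=\langle u_\tau,e_\tau(\omega)\rangle+m_\tau\mathbf 1[\omega\text{ agrees with }c_\tau\text{ on }S_\tau].$$

This is a function of $e_\tau(\omega)$. Since no other corner agrees with $c_\tau$ on $S_\tau$, we have $f_\tau(\ell^+)-f_\tau(\ell^-)=1$ for every link of the test. Let $\mathbb P$ be the limit, as $\epsilon\to0$, of the weights

$$w_\epsilon(\omega)=\epsilon^{\langle\kappa,e(\omega)\rangle}\prod_\tau2^{f_\tau(\omega)}.$$

*The limit does not depend on the choice of coefficients.* Put $v=e(\omega)-e(\omega')$. If $v\notin D$, then $\rho(\omega;\omega')$ is 0 or $\infty$, according to the sign of $\langle\kappa,v\rangle$. If $v\in D$, apply Lemma 3(ii) to each test. The corresponding part of $v$ is $0$, some $d_\ell$, or some $-d_\ell$, and the test contributes to $\rho(\omega;\omega')$ the factor $1$, $2$, or $1/2$ respectively. None of this involves $S_\tau$, $c_\tau$ or $u_\tau$.

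The same description shows that $\rho(\omega;\omega')$ depends only on $v$. It is therefore unchanged when coordinates on which $\omega$ and $\omega'$ agree are given other common values. This is mutual h-independence. Also $\mathbb P(X_i=0)=1$, as $\kappa$ is positive.

*Proof of (a).* Choose each $S_\tau$ in $\mathcal C(G)$. Then $w_\epsilon$ is a product of interactions on singletons and on the sets $S_\tau$. Apply Lemma 2.

*Proof of (b).* Suppose $G$ specifies $\mathbb P$, and take $w_k$ as in (1). Fix a block of test $\tau$ and a set $T\in\mathcal C(G)$. If $T$ is not contained in the scope, then $\phi_{T,k}=1$ at all corners of the block. Otherwise, by hypothesis, $T$ omits an active node. Switching the value of that node matches even corners with odd corners and preserves $\phi_{T,k}$.

So in each block the products of $w_k$ over the even corners and over the odd corners are equal. Multiplying over the blocks of the test gives

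$$\prod_\ell\frac{w_k(\ell^+)}{w_k(\ell^-)}=1.\tag{2}$$

But each factor tends to $\rho(\ell^+;\ell^-)=2$, a contradiction. □

*Proof of Theorem 1.* The family $\mathcal G(\mathbb P)$ contains the complete graphs. Under mutual h-independence it is imset-closed by Lemma 2.

Conversely, let $\mathcal F$ be nonempty and imset-closed. In a complete graph every nonempty set has a sink, so $\mathcal F$ contains all complete graphs. We define one test for each $H\notin\mathcal F$. Fix a topological order of $H$. Let $b$ be the last node that has a predecessor which is not its parent, and let $a$ be such a predecessor. Let $U$ consist of $b$ and all its predecessors, and let $\mathcal S$ consist of all nonempty sets outside $\mathcal C(H)$.

A set that is not contained in $U$ has its last node as a sink, so all members of $\mathcal S$ are subsets of $U$. Every $T$ with $\{a,b\}\subseteq T\subseteq U$ belongs to $\mathcal S$, since only $b$ could be its sink and $a\notin\mathrm{pa}(b)$.

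Apply Proposition 1 to these tests. By (b), no $H\notin\mathcal F$ specifies $\mathbb P$. If $G\in\mathcal F$, then $\mathcal C(G)\not\subseteq\mathcal C(H)$ for every $H\notin\mathcal F$, so $G$ specifies $\mathbb P$ by (a). □

## 4. Factorization and the Markov condition

By a *concept of independence* we mean any rule that assigns a set of statements to each full conditional probability.

**Definition 1.** A concept is *sound* if it assigns to $\mathbb P$ every d-separation of every graph that specifies $\mathbb P$. A sound concept *characterizes* $H$ if, for all finite sets of values, $H$ specifies every $\mathbb P$ to which all d-separations of $H$ are assigned.

Kr-independence is sound [2, Section 5.2].

**Theorem 2** *Let $H$ be a graph.*

*(i) Some sound concept of independence characterizes $H$ if and only if $H$ is complete or expresses a single statement.*

*(ii) Kr-independence characterizes $H$ if and only if $H$ is complete or expresses a single unconditional statement.*

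We first translate kr-independence into the language of graphs.

**Lemma 4** *The statement $(A,B|\emptyset)$ is a kr-independence of $\mathbb P$ if and only if $G_{A,B}$ specifies $\mathbb P$. If the variables are mutually h-independent, then every statement $(A,B|C)$ is a kr-independence if and only if $G_{A,B}$ specifies $\mathbb P$.*

*Proof.* The second assertion follows from the first, because conditioning on $X_C$ then leaves the full distribution of $(X_A,X_B)$ unchanged. The "if" direction of the first assertion is soundness.

For "only if", put $Y=(X_A,X_B)$. Let positive product distributions $Q_k$ approximate the full distribution of $Y$. We extend them to $\Omega$.

Mark layer $L_j$ if it is the first layer that meets some event $\{Y=y\}$, and for one such $y$ put $\alpha_{j,k}=Q_k(y)/\mathbb P(y|L_j)$. Another choice of $y$ changes this number by a factor that tends to one. Layer $L_0$ is marked, and $\alpha_{j',k}/\alpha_{j,k}\to0$ for marked indices $j<j'$. Between marked indices, define $\log\alpha_{j,k}$ by linear interpolation. After the last marked index, put $\alpha_{j,k}=\alpha_{j-1,k}/k$.

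Then $r_k=\sum_j\alpha_{j,k}\mathbb P(\cdot|L_j)$ approximates $\mathbb P$, and its marginal satisfies $r_k(y)/Q_k(y)\to1$ for all $y$. The distributions

$$P_k(\omega)=Q_k(y)\,\frac{r_k(\omega)}{r_k(y)},\qquad y=Y(\omega),$$

therefore approximate $\mathbb P$ and make $X_A$ and $X_B$ independent. Apply Lemma 1. □

For an incomplete graph $H$, the family $\{G:\mathcal C(G)\not\subseteq\mathcal C(H)\}$ is nonempty and imset-closed. Theorem 1 gives a full conditional probability $\mathbb P_H$, with mutually h-independent variables, such that

$$G\text{ specifies }\mathbb P_H\iff\mathcal C(G)\not\subseteq\mathcal C(H).\tag{3}$$

In particular, $H$ does not specify $\mathbb P_H$.

*Proof of Theorem 2.* Complete graphs specify everything, so assume $H$ is incomplete.

Consider the concept that assigns $(A,B|C)$ to $\mathbb P$ when $G_{A,B|C}$ specifies $\mathbb P$. It is sound by Lemma 1, since d-separations hold in each approximating distribution. It characterizes every graph that expresses a single statement. This proves "if" in (i), and Lemma 4 proves "if" in (ii).

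For the converses, let $(A,B|C)$ be any d-separation of $H$. A set $S\subseteq A\cup B\cup C$ that meets both $A$ and $B$ has no sink in $H$. Indeed, a sink in $A\cup B$ would give an edge between $A$ and $B$, and a sink in $C$ would give an active path $a\to i\leftarrow b$ from $A$ to $B$. By Example 2,

$$\mathcal C(H)\subseteq\mathcal C(G_{A,B|C})\subseteq\mathcal C(G_{A,B}).$$

If $H$ does not express a single statement, the first inclusion is strict. By (3), $G_{A,B|C}$ specifies $\mathbb P_H$. Hence every sound concept assigns every d-separation of $H$ to $\mathbb P_H$, and none characterizes $H$.

If $H$ does not express a single unconditional statement, then $\mathcal C(H)\neq\mathcal C(G_{A,B})$. By (3) and Lemma 4, every d-separation of $H$ is a kr-independence of $\mathbb P_H$. So kr-independence does not characterize $H$. □

**Example 3.** Kr-independence characterizes $1\to2\leftarrow3$. It does not characterize $1\to2\to3$, although another sound concept does. No sound concept characterizes three isolated nodes or the chain $1\to2\to3\to4$, because in neither graph do the nonadjacent pairs form a complete bipartite graph. □

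The gap between kr-independence and factorization can be measured in edges.

**Corollary 1** *There is a full conditional probability for which every statement is a kr-independence, and for which every specifying graph has at least $\binom n2-\lfloor n^2/4\rfloor$ edges. This number cannot be increased.*

*Proof.* The graphs with at least that many edges form an imset-closed family that contains every $G_{A,B}$. Apply Theorem 1 and Lemma 4. Conversely, if every statement is a kr-independence, then $G_{A,B}$ is a specifying graph for a balanced bipartition of $V$, and it has exactly that many edges. □

For $n=3$, each of three variables can thus be kr-independent of the other two taken together, although no sequence of threefold product distributions approximates their joint full distribution.

## 5. Graphoid properties of kr-independence

A set $\Sigma$ of statements *implies* a statement if the latter is a kr-independence whenever all members of $\Sigma$ are, for all finite sets of values. The failure of Contraction found in [2] is an instance of a general fact: no valid rule separates two sets that were not already separated by one premise.

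**Theorem 3** *If $\Sigma$ implies $(A,B|C)$, then $\Sigma$ contains, up to Symmetry, a statement $(A',B'|C')$ with $A\subseteq A'$ and $B\subseteq B'$. Consequently:*

- *Symmetry and Decomposition are sound and complete for implication among unconditional statements;*
- *Symmetry and Weak Union are sound and complete for implication among saturated statements.*

*Proof.* Suppose $\Sigma$ contains no such statement, and take $H=G_{A,B}$. By (3) and Lemma 4, $(A,B|C)$ is not a kr-independence of $\mathbb P_H$.

Let $(A',B'|C')\in\Sigma$. Some $a\in A$ and $b\in B$ are adjacent in $G_{A',B'}$. Otherwise each such pair would have one node in $A'$ and the other in $B'$, which would place $A$ inside one of these sets and $B$ inside the other. So $\{a,b\}\in\mathcal C(G_{A',B'})\setminus\mathcal C(H)$. By (3) and Lemma 4, the premise is a kr-independence of $\mathbb P_H$. Hence $\Sigma$ does not imply $(A,B|C)$.

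For unconditional statements, Decomposition and Symmetry remove $A'\setminus A$ and $B'\setminus B$ from the premise. For saturated statements, Weak Union and Symmetry move these sets into the conditioning set. The rules are sound by [2, Theorem 1]. □

For standard probabilities, unconditional independence obeys a further rule: $(A,B|\emptyset)$ and $(A\cup B,W|\emptyset)$ imply $(A,B\cup W|\emptyset)$ [5]. Theorem 3 shows that kr-independence loses this rule and gains no unconditional rule in its place.

Completeness does not extend to arbitrary statements. The statements $(A\cup B,W|\emptyset)$ and $(A,B|W)$ imply $(A,B|\emptyset)$, because under the first of them conditioning on $X_W$ does not change the full distribution of $(X_A,X_B)$. Symmetry, Decomposition and Weak Union cannot derive this rule: they never shrink a conditioning set, and they never separate two nodes on the same side of a statement.

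## 6. Non-uniqueness and the removal of edges

For a standard positive distribution and a fixed order of the variables, there is a unique minimal network [14]. Example 1 shows that this fails for extended networks. In fact the only constraint that remains is that edges may be added. Call a graph *ordered* if its edges $i\to j$ all have $i<j$.

**Corollary 2** *A family of ordered graphs is the family of ordered graphs that specify some full conditional probability if and only if it is nonempty and closed under adding edges $i\to j$ with $i<j$.*

*Proof.* Necessity is clear. For sufficiency, take all graphs whose adjacent pairs are those of some member of the given family. These form an imset-closed family, and Theorem 1 applies. □

The need for one edge may thus depend on the presence of another, even in a different connected component.

**Theorem 4** *Given an integer $r$ and an extended network with rational coefficients and exponents written in binary, it is NP-hard to decide whether a graph with at most $r$ edges specifies the same full conditional probability. This holds even if the given network consists of disjoint edges.*

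*Proof.* We reduce from Vertex Cover. Given an undirected graph $\Gamma$, introduce a pair $E_x$ of variables for each vertex $x$. For each edge $\{x,y\}$ of $\Gamma$, take the test with

$$U=E_x\cup E_y,\qquad\{a,b\}=E_x,\qquad\mathcal S=\{E_x,E_y\}.$$

Let $\mathbb P$ be given by Proposition 1. By (a), any vertex cover yields a specifying graph with one edge in each pair $E_x$ of the cover.

Conversely, by (b), a specifying graph has an edge inside $E_x\cup E_y$ for every edge $\{x,y\}$ of $\Gamma$. Send each edge of the specifying graph to the vertex whose pair contains its head. The image is a vertex cover. So the least number of edges equals the least size of a cover.

It remains to write down, in polynomial time, a network for $\mathbb P$ with one edge in every pair. All tests are copies of one fixed test. Take an exponent vector $\kappa_0$ for it, and an integer $N$ larger than twice every $|\langle\kappa_0,e(\omega)-e(\omega')\rangle|$. Omit the spare values, number the tests, and use $N^\tau\kappa_0$ for test $\tau$. The resulting $\kappa$ has the required property, and its entries have polynomially many bits.

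Replace the base 2 in $w_\epsilon$ by a fixed power of 2 that makes all coefficients rational; this does not affect the proof of Proposition 1. The tables are obtained by normalizing rows as in Lemma 2. They have polynomial size, since each variable has at most one parent and a number of values linear in the size of $\Gamma$. □

## 7. Conclusion

We have determined the graphs for which independence statements guarantee the existence of an extended Bayesian network. Under any sound concept of independence, a graph with this property is complete or expresses a single statement. The reason is that one full conditional probability can be approached in many ways, and different approximating sequences can witness different independences. For mutually h-independent variables, characteristic imsets describe exactly which combinations of graphs are possible.

Extended networks remain a valid way to specify full conditional probabilities. However, to adopt a graph is to assume that one approximating sequence witnesses all its independences, and this assumption cannot in general be checked one statement at a time.

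Our constructions choose their own sets of values, which may be large, and we have not determined what happens when these sets are fixed. Also left open are the possible families $\mathcal G(\mathbb P)$ when neither mutual h-independence nor an order of the variables is imposed, and the rules of kr-independence for arbitrary statements.
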